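# Asymptotically Tight Bounds for Unequal Division in Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two people divide a cake in the ratio $(a:b)$, where $a\le b$ are coprime and $N=a+b$. They cut in at most $r$ rounds. The cuts of a round are specified together, and the resulting pieces are evaluated for free. We determine the worst-case number of cuts that a deterministic protocol needs, up to a factor $1+o(1)$ as $N\to\infty$, uniformly in the ratio and in $r$. For example, when $b/a$ is bounded, two rounds take $(4+o(1))\sqrt{\lg N/\lg\lg N}$ cuts.

## 1 Introduction

Alice and Bob are owed the fractions $a/N$ and $b/N$ of a cake, where $a\le b$ are coprime positive integers and $N=a+b$. Lohr [7] found infinitely many ratios for which $1+\lg\lg N$ cuts are enough. His protocols stop after every cut to hear the other person's opinion. How many cuts are needed if Alice and Bob can stop only $r$ times?

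Call this number $f_r(a,b)$. Protocols are deterministic, evaluating pieces that have been cut is free, and a person may receive several pieces. Put
$$P_r(n)=\max\Big\{\prod_{i=1}^r(k_i+1)\ :\ k_i\in\mathbb Z_{\ge0},\ \sum_i k_i\le n\Big\},$$
and let $g_r(a,b)$ be the least integer $n\ge1$ with
$$P_r(n)\ \ge\ \frac Na+\frac{2\lg N}{\lg(n+1)}.$$
We prove the following as $N\to\infty$.

1. Uniformly in the ratio and in $r$, we have $f_r(a,b)=(1+o(1))\,g_r(a,b)$.
2. In particular, for each fixed $r$,
$$f_r(a,b)=(r+o(1))\Big(\frac Na+\frac{2r\lg N}{\lg\lg N}\Big)^{1/r}.$$
3. Let $L=\lg(N/a+\lg N)$. If $r/L\to c>0$, then $f_r(a,b)/L$ tends to a piecewise linear function of $c$. Its corners are the points $\big(\frac1{\lg j},\frac{j-1}{\lg j}\big)$ for $j=2,3,\dots$. For instance, going from $L$ rounds to $L/2$ costs asymptotically 50% more cuts.

The classical solution is Cut Near-Halves [9], which makes at most $\lceil\lg N\rceil$ cuts, one per round. Ramsey partitions [8] need only one round, but do not use fewer cuts [9]. By (2), when $b/a$ is bounded, each fixed $r\ge2$ already improves on $\lceil\lg N\rceil$ by a power.

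Lohr's lower bound of $\lg\lg N$ concerns protocols that give away a piece after each cut. Brandl and Mackenzie [2] proved a bound of this order for all protocols. Cseh and Fleiner [4] proved a lower bound logarithmic in the reciprocal of the smallest share. Brânzei, Paparas and Recker [3] studied rounds for many people with equal shares and connected pieces. They also treat ordered search in rounds, whose cost has the same shape as our term $r(N/a)^{1/r}$. We know of no earlier result on how the number of cuts for unequal shares depends on $r$.

Our protocols carry a fractional allocation from round to round and reduce its denominator. Measuring progress this way is close to the count of cake replicas in [2]. A single round amounts to a zero-sum game with 0/1 payoffs. Hadamard's inequality and the ill-conditioned matrices of Håstad [6] and Alon and Vũ [1] were applied to such games in [5], and we use both tools. Denominators of binary systems are also studied in [10].

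## 2 Definitions

Throughout, $\lg$ is the base-two logarithm, $x=a/N$, $y=N/a\ge2$, and $P_0(n)=1$. The cake is $[0,1)$. Alice and Bob value it by nonatomic probability measures $\alpha$ and $\beta$.

**Definition 1.** In a *round*, a protocol requests a list of cuts that depends only on the earlier rounds. A request names a number $t\in[0,1]$ and one of three places to cut:

- the leftmost $z$ with $\alpha([0,z))=t$;
- the leftmost $z$ with $\beta([0,z))=t$;
- the point $t$ itself.

Every request counts as a cut. The protocol then learns the positions of the cuts and both people's values for all pieces. After the last round it gives each piece to Alice or to Bob.

Cutting a given value off an existing piece is such a request, since the values of all existing pieces are known. We do not require that a piece be given away after each cut.

**Definition 2.** $f_r(a,b)$ is the least worst-case number of cuts of a deterministic protocol with at most $r$ rounds that always gives Alice value at least $x$ and Bob value at least $1-x$.

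**Definition 3.** A *mark* is a point of $(0,1)$. Step functions on the cake are right-continuous and have finitely many jumps. We write $\Delta_tw$ for the jump of $w$ at $t$, and $\int w$ for its Lebesgue integral. A *share* is a step function with values in $[0,1]$. If $w$ has rational values, $\operatorname{den}(w)$ is their least common denominator.

A share records what fraction of each piece is promised to Alice.

**Definition 4.** A *split* of a share $w$ is an expression $w=\sum_i\lambda_iw_i$, where the $\lambda_i$ are positive with sum 1 and the $w_i$ are shares with $\int w_i=\int w$.

Let $T$ be a finite set of marks containing the jumps of $w$, and let $n\ge0$.

- The share $w$ is *$(0,n)$-roundable over $T$* if it takes only the values 0 and 1.
- For $r\ge1$, it is *$(r,n)$-roundable over $T$* if, for some $T'\supseteq T$ with $k=|T'\setminus T|\le n$, it splits into shares that are $(r-1,n-k)$-roundable over $T'$.

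Unfolding this definition gives a tree of splits with all leaves at depth $r$. Enlarging $r$, $n$ or $T$ preserves roundability. If some shares in a split are split again, the result can be merged into one split that uses all the marks.

**Definition 5.** A split as above is *basic* if the vectors $\big(1,(\Delta_tw_i)_{t\in T'\setminus T}\big)\in\mathbb R^{k+1}$ are linearly independent. We write $\mathcal B_{r,n}(T)$ for the set of shares that are $(r,n)$-roundable over $T$ using only basic splits.

**Definition 6.** For a step function $u$, let $[u]$ equal $\lceil u\rceil$ to the left of a point $t$ and $\lfloor u\rfloor$ from $t$ on, where $t$ is chosen so that $\int[u]=\int u$.

Such a $t$ exists by the intermediate value theorem. The function $[u]$ is integer-valued, differs from $u$ by less than 1, and needs at most one new mark.

## 3 Examination of $r$-Round Divisions

### 3.1 Motivating Examples

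Take $x=8/17$. Lohr's three-round protocol for this ratio begins with a cut at $5/17$. Listing a share by its values on the pieces, this step is the split
$$\big(\tfrac8{17},\tfrac8{17}\big)=\tfrac8{17}\big(1,\tfrac14\big)+\tfrac9{17}\big(0,\tfrac23\big).$$
Alice values both shares on the right at $x$. Bob's values for them average to $x$, so he can afford to concede one of them.

Several cuts made together can do much more. Take $x=1597/3330$, and cut the cake into pieces of lengths $29/111$, $14/111$ and $68/111$. Then
$$x=\tfrac1{111}\cdot\tfrac{(7,\,17,\,17)}{30}+\tfrac{10}{111}\cdot\tfrac{(9,\,8,\,18)}{30}+\tfrac{100}{111}\cdot\tfrac{(15,\,15,\,14)}{30},$$
and all three shares have integral $x$. No piece is given away, yet the denominator falls from 3330 to 30 whichever share Bob concedes.

We will see that a round of $k$ cuts takes roughly a $(k+1)$-st root of the denominator. A final round of $k$ cuts removes a denominator as large as $k^{(1/2-o(1))k}$.

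### 3.2 Foundation

**Lemma 1.** Consider a tree of basic splits showing that $w\in\mathcal B_{r,n}(T)$. It has at most $P_i(n)$ nodes at depth $i$.

To each internal node $v$, with $c_v$ children, we can attach a nonsingular $c_v\times c_v$ matrix $A_v$. Its first row is all ones, and each other row lists the jumps of the children at one mark. These matrices satisfy
$$\operatorname{den}(w)\le\prod_v|\det A_v|,\qquad|\det A_v|\le c_v^{c_v/2}.$$
In particular, $\mathcal B_{r,n}(T)$ is finite.

*Proof.* A basic split with $k$ new marks has at most $k+1$ terms. Since $(k+1)P_{i-1}(n-k)\le P_i(n)$, the count of nodes follows by induction.

At a node $v$, take the vectors of Definition 5 as the columns of a matrix. Its rank is $c_v$, so the row of ones extends to a nonsingular square submatrix $A_v$. The entries lie in $[-1,1]$, and Hadamard's inequality bounds the determinant.

The share $w_v=\sum\lambda_iw_i$ has no jumps at the new marks, so $A_v\lambda=(1,0,\dots,0)^{\mathsf T}$. By induction the children have rational values. Put $d_i=\operatorname{den}(w_i)$. The matrix $A_v\operatorname{diag}(d_i)$ is integral, and by Cramer's rule its determinant is a common denominator of the numbers $\lambda_i/d_i$. As $w_v=\sum(\lambda_i/d_i)(d_iw_i)$, we get
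$$\operatorname{den}(w_v)\le|\det A_v|\prod_id_i.$$
Leaves have denominator 1, which gives the product bound. Thus $\operatorname{den}(w)$ is bounded in terms of $r$ and $n$, and finiteness follows. ∎

The next lemma shows that trees of splits capture $f_r$ exactly.

**Lemma 2.** The following are equivalent:

(i) $f_r(a,b)\le n$;

(ii) the constant share $x$ lies in $\mathcal B_{r,n}(\emptyset)$;

(iii) the constant share $x$ is $(r,n)$-roundable over $\emptyset$.

*Proof.* Clearly (ii) implies (iii).

**(iii) implies (i).** Realize each mark $t$ by Alice's cut of value $t$, so that lengths become Alice's values. Walk down the tree. In each round Alice makes the new cuts, and we move to a child that Bob values no more than its parent. At the leaf, Alice takes the pieces on which the share is 1. She values them at exactly $x$, and Bob values them at no more than $x$.

**(i) implies (ii).** Let $\varphi:T\cup\{0,1\}\to\mathbb R$ vanish at 0 and 1. For $w$ with jumps in $T$, put
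$$\varphi(w)=\sum_{\text{pieces }[s,t)}w(s)\big(\varphi(t)-\varphi(s)\big)=-\sum_{t\in T}\varphi(t)\,\Delta_tw.$$
Say that $\varphi$ *blocks* $(i,m,T)$ if $\varphi(w)>0$ for every $w\in\mathcal B_{i,m}(T)$ with $\int w=x$.

*Claim.* Suppose $\varphi$ blocks $(i,m,T)$ with $i\ge1$, and $T'\supseteq T$ has $k\le m$ new marks. Then some extension of $\varphi$ blocks $(i-1,m-k,T')$.

To prove this, list the finitely many shares $w_j\in\mathcal B_{i-1,m-k}(T')$ with integral $x$. Put $c_j=-\sum_{t\in T}\varphi(t)\Delta_tw_j$. We need values at the new marks with
$$c_j-\sum_{t\in T'\setminus T}\varphi(t)\,\Delta_tw_j>0\quad\text{for all }j.$$
Suppose there are none. By linear programming duality, some probability vector $\lambda$ satisfies $\sum_j\lambda_j\Delta_tw_j=0$ at every new mark, and $\sum_j\lambda_jc_j\le0$.

We may take $\lambda$ to be a vertex of the polytope of probability vectors satisfying these equations. The vectors of Definition 5 are then independent on its support. So $w=\sum\lambda_jw_j$ lies in $\mathcal B_{i,m}(T)$, has integral $x$, and has $\varphi(w)\le0$. This contradiction proves the claim.

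Now suppose (i) holds and (ii) fails. Pad the protocol to exactly $r$ rounds, and let $\alpha$ be Lebesgue measure. We run copies $j=1,2,\dots$ of the protocol, passing to subsequences as needed. After $i$ rounds we maintain the following.

- All copies have made the same number of cuts. The position $z_l^j$ of the $l$-th cut tends to a limit $z_l$ as $j\to\infty$.
- If $T$ is the set of these limits in $(0,1)$, then a function $\varphi$ blocks $(r-i,n-|T|,T)$.
- The answers in copy $j$ come from a measure $\beta_j$ of positive density with
$$\beta_j([0,z_l^j))=z_l^j+\varphi(z_l)/j.\tag{1}$$

This holds for $i=0$, because the only share without jumps and with integral $x$ is the constant.

Consider the next round. Each copy has so far seen a genuine instance, so its total number of requests stays at most $n$. Pass to a subsequence on which the number and types of the new requests agree and their parameters converge, say $t_l^j\to z_l$. Extend $\varphi$ to the new limits by the claim. Answer a request to Bob with $z_l^j=t_l^j-\varphi(z_l)/j$, and any other request with $z_l^j=t_l^j$. Define Bob's values by (1).

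To check consistency, count 0 and 1 among the cuts. If two cuts have the same limit, their positions and their values in (1) differ by the same amount. If their limits differ, both differences have the same sign for large $j$. So for large $j$ all positions and values lie in $[0,1]$, and linear interpolation gives the required $\beta_j$.

After round $r$, pass to a subsequence on which the order of the cuts and the assignment of the pieces agree. Alice's set $S_j$ converges to a union $S$ of pieces of $T$, and (1) gives
$$\beta_j(S_j)=|S_j|+\varphi(\mathbf 1_S)/j.$$
Correctness requires $|S_j|\ge x\ge\beta_j(S_j)$. Hence $|S|=x$ and $\varphi(\mathbf 1_S)\le0$. But $\varphi$ blocks $(0,n-|T|,T)$, a contradiction. ∎

### 3.3 Constructing Splits

The first two constructions extend Lohr's $ProcB$ and Cut Near-Halves, respectively.

**Lemma 3.** If $z=z_1+\dots+z_j$ with every $z_i\ge1$, then the constant $1/z$ splits, using $j-1$ marks, into shares $\mathbf 1_{I_i}/z_i$ on disjoint intervals $I_i$. If $z$ is a positive integer with $z\le P_r(n)$, then $1/z$ is $(r,n)$-roundable over $\emptyset$.

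*Proof.* Give $I_i$ length $z_i/z$, and give its share weight $z_i/z$. After rescaling $I_i$, that share can be treated as the constant $1/z_i$ on a cake of its own.

For the second statement, suppose $z\le\prod_{i=1}^r(k_i+1)$. Write $z$ as a sum of at most $k_1+1$ positive integers, each at most $\prod_{i\ge2}(k_i+1)$, and use induction on $r$. ∎

**Lemma 4.** A share $w$ with $\operatorname{den}(w)\le2^h$ is $(h,h)$-roundable over its set of jumps.

*Proof.* Let $M=\operatorname{den}(w)\ge2$, $M'=\lfloor M/2\rfloor$ and $M''=\lceil M/2\rceil$. Put $U=[M'w]$ and $V=Mw-U$. These are integer-valued and differ from $M'w$ and $M''w$ by less than 1. So $U/M'$ and $V/M''$ are shares with the same integral as $w$. With weights $M'/M$ and $M''/M$ they form a split using one mark. Now use induction on $h$. ∎

**Lemma 5.** Let $k$ and $C$ be positive integers. Let $w$ have values in $[2/C,1-2/C]$ and $\operatorname{den}(w)=M$. Using at most $k$ new marks, $w$ splits into shares $w_j$ with
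$$\|w_j-w\|_\infty\le2/C,\qquad\operatorname{den}(w_j)\le8C\,M^{1/(k+1)}.$$
Each $w_j$ has at most two more jumps than $w$.

*Proof.* Let $B=\lceil M^{1/(k+1)}\rceil$. It suffices to reach denominators at most $4CB$, so assume $M>4CB$. Put $M_0=M$. While $M_j>4CB$, set
$$B_j=\min\big(B,\lfloor M_j/(2CB)\rfloor\big),$$
choose an integer $K_j\in[CB,2CB)$ congruent to $M_j$ modulo $B_j$, and put $M_{j+1}=(M_j-K_j)/B_j$.

We always have $M_{j+1}\ge M_j/(2B_j)\ge CB$. If $B_j<B$, then $M_{j+1}\le4CB$ and the process stops. Otherwise $M_{j+1}\le M_j/B$. So it stops at an index $p\le k$. Put $K_p=M_p$. Then every $K_j$ lies in $[CB,4CB]$.

Let $U_0=Mw$ and $U_j=[M_jw]$ for $1\le j\le p$. This takes at most $p$ marks. Define
$$w_j=\frac{U_j-B_jU_{j+1}}{K_j}\quad(j<p),\qquad w_p=\frac{U_p}{K_p}.$$
Each $w_j$ has the integral of $w$ and lies within $(1+B)/K_j\le2/C$ of it. Its denominator is at most $K_j$, and it involves at most two new marks. Finally, the sums
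$$\sum_jB_0\cdots B_{j-1}K_j\,w_j=Mw,\qquad\sum_jB_0\cdots B_{j-1}K_j=M$$
telescope, so we have a split. ∎

**Corollary 1.** Let $w$ be a constant in $[1/3,1/2]$ with denominator at most $N$, and let $k_1,\dots,k_R\ge1$. There are $R$ levels of splits, using at most $k_i$ new marks at level $i$, after which every share has values in $[1/4,3/4]$, at most $2R$ jumps, and denominator at most
$$(192R)^2\,N^{1/\prod_i(k_i+1)}.$$

*Proof.* Apply Lemma 5 at each level with $C=24R$. The values move by at most $1/12$ in total. The bound on denominators follows by induction, since $8C\cdot(8C)^{2/(k_i+1)}\le(8C)^2$. ∎

For the last round we need one outside result. Let $\chi(m)$ be the largest absolute value of an entry in the inverse of a nonsingular $m\times m$ matrix with entries $\pm1$. Alon and Vũ [1] (see also [5, Theorem 16]) proved that
$$\chi(m)\ge m^{m/2}\,2^{-(2+o(1))m}.\tag{2}$$

**Lemma 6.** Let $m\ge2$. Suppose $w$ has values in $[1/4,3/4]$, at most $s$ jumps, and $\operatorname{den}(w)=M\le\chi(m)$. Then $w$ splits into 0/1-valued shares using $m+O((s+\lg m)^3)$ marks. The implied constant is absolute.

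*Proof.* A *relation* is an integer-valued step function with integral 0. It is *small* if its values lie in $\{0,\pm1\}$. The *weight* of a linear combination is the sum of the absolute values of its coefficients. We approximate $w$ by an average of simple shares, write the error as a combination of small relations, and then absorb it.

Put $K=72m(s+2)$. Let $p$ be the least positive integer with
$$2^{p-1}\ge12(m+1)K\nu,\qquad\text{where }\nu=(s+p+1)(\lg m+3).$$
Then $p=O(\lg m+\lg(s+2))$.

**Step 1: approximation.** Put $e_0=0$, and for $1\le j\le p$ put
$$w_j=\tfrac1{16}\big[16(w+2e_{j-1})\big],\qquad e_j=w+2e_{j-1}-w_j.$$
Then $|e_j|\le1/16$ and $\int e_j=0$. So $w_j$ lies within $3/16$ of $w$ and is a share with the same integral. Let $\theta=16e_p$. Summing $w-w_j=e_j-2e_{j-1}$ with weights $2^{p-j}$ gives
$$(2^p-1)\,w=\sum_{j=1}^p2^{p-j}w_j+\frac{\theta}{16}.\tag{3}$$
Here $|\theta|\le1$, and $M\theta$ is a relation. The jumps of $w$ and the marks just made divide the cake into at most $s+p+1$ intervals $I_l$, on each of which $\theta$ is constant.

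**Step 2: encoding the error.** Take a matrix $H_0$ attaining $\chi(m)$. Let $h$ be a $\pm1$ row vector matching the signs of a column of $H_0^{-1}$ that contains an extreme entry. Append $h$ to $H_0$ to get an $(m+1)\times m$ matrix $H$.

The left kernel of $H$ is spanned by $(hH_0^{-1},-1)$. Let $\omega$ be a primitive integer vector in this kernel. Its last coordinate is a nonzero integer, so $Z=\|\omega\|_\infty\ge\chi(m)\ge M$. The column space of $H$ is $\omega^\perp$.

Put $D=M\lfloor Z/M\rfloor$, so that $Z/2\le D\le Z$. The value $\tau_l$ of $D\theta$ on $I_l$ is an integer with $|\tau_l|\le Z$.

There is a vector $E_l\in\mathbb Z^{m+1}$ with $\omega\cdot E_l=\tau_l$ and $\|E_l\|_\infty\le m+1$. Indeed, this equation has an integer solution $E'$ and a real solution $E''$ with $\|E''\|_\infty\le1$. Write $E'-E''=Hz$, and take $E_l=E'-H\lfloor z\rfloor$.

Since $\sum_l|I_l|\tau_l=0$, the vector $\sum_l|I_l|E_l$ equals $Hz'$ for some real $z'$. Let $\zeta=z'-\lfloor z'\rfloor\in[0,1)^m$. The integer vector $H\lfloor z'\rfloor=Hz'-H\zeta$ has sup norm at most $2m+1$. Subtract it from every $E_l$. As $\sum_l|I_l|=1$, we now have
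$$\omega\cdot E_l=\tau_l,\qquad\|E_l\|_\infty\le4m,\qquad\sum_l|I_l|E_l=H\zeta.$$
Let $u_i$ be the step function equal to $(E_l)_i$ on $I_l$. Then
$$D\theta=\sum_i\omega_iu_i,\qquad\int u_i=(H\zeta)_i.\tag{4}$$

**Step 3: reduction to small relations.** Lay the following intervals side by side:

- $Y_j$, of length $\zeta_j/K$, for $1\le j\le m$;
- $V_{l,d}$, of length $2^d|I_l|/K$, for each $l$ and each integer $0\le d\le\lg(4m)$.

There are at most $\nu$ pairs $(l,d)$. The union $G$ of all these intervals has length at most $9m/K$. Place $G$ at the left end of an interval $G^+$ of length $8|G|$ on which $w_1$ is constant. This is possible because $8|G|\le1/(s+2)$ and $w_1$ has at most $s+1$ jumps.

Put $h_i=\sum_jH_{ij}\mathbf 1_{Y_j}$, so that $\sum_i\omega_ih_i=0$. Define the relations
$$\kappa_{l,d}=2^d\,\mathbf 1_{I_l}-K\,\mathbf 1_{V_{l,d}}.$$
Let $\pi_{l,d}$ be the small relation that is $+1$ on the left half of $V_{l,d}$, is $-1$ on the right half, and is 0 elsewhere.

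Write $(E_l)_i=\sum_d\sigma_{ild}2^d$ with $\sigma_{ild}\in\{0,\pm1\}$, and set
$$\rho_i=\sum_{l,d}\sigma_{ild}\mathbf 1_{V_{l,d}}+\sum_{l,d:\ \sigma_{ild}=0}\pi_{l,d}-h_i.$$
By (4), $\rho_i$ is a relation. It is $\pm1$ throughout $G$ and 0 elsewhere. Also
$$u_i-Kh_i=\sum_{l,d}\sigma_{ild}\,\kappa_{l,d}+K\rho_i-K\sum_{l,d:\ \sigma_{ild}=0}\pi_{l,d}.\tag{5}$$

For any relation $\kappa$, the relation $\kappa-2[\kappa/2]$ is small, and $[\kappa/2]$ is a relation of sup norm at most $\lceil\|\kappa\|_\infty/2\rceil$. We have $\|\kappa_{l,d}\|_\infty\le K$. So $\lceil\lg K\rceil$ such halvings, at one mark each, write $\kappa_{l,d}$ as a combination of small relations of weight at most $4K$.

Call these small relations and the $\pi_{l,d}$ *coarse*. By (5), each $u_i-Kh_i$ is a combination of coarse relations and $\rho_i$ of weight at most $6K\nu$. By (4),
$$\theta=D^{-1}\sum_i\omega_i(u_i-Kh_i).$$
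So $\theta$ is a combination of coarse relations and the $\rho_i$, of weight at most $12(m+1)K\nu\le2^{p-1}$.

**Step 4: the marks.** Let $T_0$ consist of the marks bounding the $I_l$, the jumps of the coarse relations, and the ends of $G^+$. Then
$$|T_0|=O(\nu\lg K)=O((s+\lg m)^3).$$
Add marks dividing each piece of $T_0$ into 16 equal parts, marks dividing $G^+\setminus G$ into 14 equal parts, and the ends of the $Y_j$. The resulting set $T$ has $m+O((s+\lg m)^3)$ marks.

Let $\mathcal C$ be the convex hull of the 0/1-valued shares with jumps in $T$ and integral $\int w$. We must show that $w\in\mathcal C$.

We use the following test. Suppose the cake is divided into groups, and each group into 16 sets of equal length that are unions of pieces of $T$. Let $u$ be a share with integral $\int w$ that is constant on each set, and whose 16 values in each group have an integer sum. Then $u\in\mathcal C$. This is because a vector in $[0,1]^{16}$ with integer sum is a convex combination of 0/1 vectors with the same sum, and we can make these choices independently in the groups.

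First take the pieces of $T_0$ as the groups. The test shows that $\mathcal C$ contains every $w_j$, and contains $w_1\pm\rho/16$ for every coarse $\rho$.

Next keep the groups outside $G^+$, and make $G^+$ a single group. Its sets are $\{\rho_i=1\}$, $\{\rho_i=-1\}$ and the 14 parts of $G^+\setminus G$, each of length $|G|/2$. The test shows that $w_1\pm\rho_i/16\in\mathcal C$.

By convexity and Step 3, $w_1+2^{1-p}\theta/16\in\mathcal C$. Equation (3) writes $w$ as a convex combination of this share and $w_2,\dots,w_p$. ∎

### 3.4 Bounds on $f_r(a,b)$

We give one upper bound for few rounds and one for many.

**Theorem 1.**

(a) For each $\delta\in(0,1)$ there is a $k_0$ such that, for integers $k\ge k_0$ and $1\le r\le k$,
$$y+\frac{2\lg N}{\lg k}\le(1-\delta)k^r\quad\Longrightarrow\quad f_r(a,b)\le rk+O\big((r+\lg k)^3\big).$$
The implied constant is absolute.

(b) If $R\ge1$ and $P_R(n)\ge y+\lg N$, then $f_{R+h}(a,b)\le n+h$, where $h=\lceil2\lg R\rceil+18$.

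*Proof.* By Lemma 2 it suffices to round the constant $1/y$. Write $y=y_1+y_2$, where $y_1=\lfloor y\rfloor-2$ is a nonnegative integer and $2\le y_2<3$. The constant $1/y_2=a/(N-ay_1)$ satisfies the hypothesis of Corollary 1.

(a) Put
$$Q=\frac{2\lg N}{k^{r-1}\lg k}\le k,\qquad m=\lceil Q+\delta k/2\rceil\ge(1+\delta/2)Q.$$
Write $y_1$ as a sum of $j=\lceil y_1/k^{r-1}\rceil$ positive integers, each at most $k^{r-1}$. For large $k$ the hypothesis gives $j+m\le(1-\delta/2)k+2\le k$.

Apply Lemma 3 to these integers and $y_2$, using $j$ marks. By the same lemma, each integer part can be finished with $r-1$ further rounds and $(r-1)k$ further marks. It remains to treat the interval carrying $1/y_2$. We merge its first split into round 1.

**Case 1: $r=1$.** Since $m\ge\delta k/2$, the bound (2) gives
$$\lg\chi(m)\ge(\tfrac12-o(1))\,m\lg k\ge\lg N$$
for large $k$. Lemma 6 finishes the interval with $m+O(\lg^3k)$ marks.

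**Case 2: $r\ge2$.** Apply Corollary 1 with the $r-1$ numbers $m,k,\dots,k$. The resulting shares have at most $2r$ jumps. The logarithm of each denominator is at most
$$2\lg(192r)+\frac{\lg N}{mk^{r-2}}\le2\lg(192k)+\frac{k\lg k}{2+\delta}.$$
By (2), this is at most $\lg\chi(k)$ for large $k$. Lemma 6 finishes in round $r$ with $k+O((r+\lg k)^3)$ marks.

(b) Spend one round and at most one mark separating $y_1$ from $y_2$. Lemma 3 handles $y_1\le P_R(n)$. For $y_2$, apply Corollary 1 with the nonzero $k_i$ of a product attaining $P_R(n)$. The resulting denominators are at most $2(192R)^2\le2^{h-1}$, and Lemma 4 finishes. ∎

**Theorem 2.** Let $r,n\ge1$ and $\ell=\lg(n+1)$. If $f_r(a,b)\le n$, then
$$y+\frac{2\lg N}{\ell}\le\Big(1+\frac{\lg(6\ell)}{\ell}\Big)P_r(n)+2P_{r-1}(n).$$

*Proof.* Take the tree of basic splits given by Lemma 2. By Lemma 1,
$$\lg N\le\sum_v\lg|\det A_v|.\tag{6}$$
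For a node $v$ at depth $r-1$, let $u_v>0$ be the largest value of its share $w_v$. The constant $x$ is a convex combination $\sum p_vw_v$ of these shares, so $p_vu_v\le x$. Summing gives
$$y\le\sum_{v\text{ at depth }r-1}\frac1{u_v}.\tag{7}$$
We now bound the contribution of each node.

**Case 1: $v$ has depth less than $r-1$.** Since $c_v\le n+1$,
$$2\lg|\det A_v|\le c_v\lg c_v\le2(c_v-1)\ell.$$
The sum of $c_v-1$ over these nodes is one less than the number of nodes at depth $r-1$. So together they contribute at most $2P_{r-1}(n)$ to the bound on $2\lg N/\ell$.

**Case 2: $v$ has depth $r-1$.** Write $c=c_v$ and $u=u_v$. The children are indicators of nonempty sets, so each has weight $\lambda_i\le u$. Call a child *heavy* if $\lambda_i\ge u/\ell$, and let $h$ be the number of heavy children. The weights sum to 1, so
$$1/u\le h+c/\ell.$$

At any point of the cake, at most $\ell$ heavy children equal 1. So each row of $A_v$ after the first has at most $2\ell$ nonzero entries in heavy columns. The squared norms of the heavy columns therefore sum to at most $h+2\ell c$.

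Pad these $h$ numbers with $c-h$ ones. By the inequality of arithmetic and geometric means, their product is at most $(3\ell)^c$. Every other column has squared norm at most $c\le n+1$. Hadamard's inequality gives
$$2\lg|\det A_v|\le(c-h)\ell+c\lg(3\ell).$$
Hence
$$\frac1u+\frac{2\lg|\det A_v|}{\ell}\le c\Big(1+\frac{\lg(6\ell)}{\ell}\Big).$$

The numbers $c_v$ in Case 2 sum to the number of leaves, which is at most $P_r(n)$. Combining both cases with (6) and (7) proves the theorem. ∎

**Theorem 3.** For every $\varepsilon>0$ there is an $N_0$ such that, for all coprime $a\le b$ with $a+b\ge N_0$ and all $r\ge1$,
$$(1-\varepsilon)\,g_r(a,b)\le f_r(a,b)\le(1+\varepsilon)\,g_r(a,b).$$

*Proof.* Fix $\varepsilon\in(0,1]$. Since $P_r(n)\le2^n$, Theorem 2 and the definition of $g_r$ show that $f_r$ and $g_r$ tend to infinity with $N$, uniformly in the ratio and in $r$. Increasing the smallest factor of an optimal product gives
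$$P_r(n+1)\ge\Big(1+\frac r{n+r}\Big)P_r(n).\tag{8}$$

**Lower bound.** Let $n=f_r(a,b)$ and $n'=n+\lfloor\varepsilon n\rfloor$. We show that, for large $n$, $P_r(n')$ is at least the right side of Theorem 2. It follows that $g_r\le n'\le(1+\varepsilon)f_r$.

That right side is always at most $6P_r(n)$. If $r\ge12/\varepsilon$, then (8) gives
$$\frac{P_r(n')}{P_r(n)}\ge1+\frac{\lfloor\varepsilon n\rfloor r}{2n+r}\ge6$$
for large $n$. For each of the finitely many smaller $r$, we have $P_r(n)\sim(n/r)^r$. So the right side is $(1+o(1))P_r(n)$, while $P_r(n')\sim(1+\varepsilon)^rP_r(n)$.

**Upper bound.** Let $n=g_r(a,b)$. If $r>n$, replacing $r$ by $n$ leaves $g_r$ unchanged and cannot decrease $f_r$. So assume $r\le n$.

**Case 1: $r\le n^{1/4}$.** Put $k=\lceil(1+\varepsilon)(n/r+1)\rceil\ge n^{3/4}$. Then $P_r(n)\le(k/(1+\varepsilon))^r$, and
$$\lg(n+1)\le\lg(rk)\le(1+1/\lg k)^r\lg k.$$
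So for large $n$,
$$y+\frac{2\lg N}{\lg k}\le\Big(\frac{1+1/\lg k}{1+\varepsilon}\Big)^rk^r\le(1-\varepsilon/3)k^r.$$
Theorem 1(a) gives $f_r\le(1+\varepsilon)n+O(n^{3/4})$.

**Case 2: $r>n^{1/4}$.** Put $h=\lceil2\lg n\rceil+18$ and $R=r-h$. For large $n$ we have $R\ge n^{1/4}/2$, and
$$y+\lg N\le\lg(n+1)\,P_r(n)\le(n+1)^{h+1}P_R(n)=2^{O(\lg^2n)}P_R(n).$$
By (8),
$$P_R(n+\lfloor\varepsilon n\rfloor)\ge\Big(1+\frac R{3n}\Big)^{\lfloor\varepsilon n\rfloor}P_R(n)\ge2^{\Omega(\varepsilon n^{1/4})}P_R(n).$$
For large $n$ this exceeds $y+\lg N$. Theorem 1(b) gives $f_r\le(1+\varepsilon)n+h$.

Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Corollary 2.** For fixed $r$, as $N\to\infty$ and uniformly over coprime $a\le b$ with $a+b=N$,
$$f_r(a,b)=(r+o(1))\Big(\frac Na+\frac{2r\lg N}{\lg\lg N}\Big)^{1/r}.$$

*Proof.* By minimality, $n=g_r(a,b)$ satisfies $(n/r)^r\sim y+2\lg N/\lg n$. If $y\le\lg N$, this gives $r\lg n\sim\lg\lg N$, and the formula follows from Theorem 3. If $y>\lg N$, then both $2\lg N/\lg n$ and $2r\lg N/\lg\lg N$ are $o(y)$, and it follows again. ∎

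**Corollary 3.** Let $L=\lg(N/a+\lg N)$. Let $\gamma$ be the function that equals 1 on $[1,\infty]$ and interpolates linearly between the points $\big(\frac1{\lg j},\frac{j-1}{\lg j}\big)$ for $j=2,3,\dots$. If $N\to\infty$ and $r/L\to c\in(0,\infty]$, then
$$f_r(a,b)/L\to\gamma(c).$$

*Proof.* Let $\psi$ interpolate $\lg(1+k)$ linearly between the integers $k\ge0$. The factors of an optimal product differ by at most 1, so $\lg P_r(n)=r\,\psi(n/r)$.

Let $n=g_r(a,b)$. Minimality and the inequality $P_r(n)\le2P_r(n-1)$ give
$$\frac{2^L}{\lg(n+1)}\le P_r(n)\le4\cdot2^L.$$
Since $L/r$ is bounded, the upper inequality gives $n=O(L)$. Together they then give $r\,\psi(n/r)\sim L$.

For finite $c$, it follows that $n/L\to c\,\psi^{-1}(1/c)=\gamma(c)$. For $c=\infty$ the limit is 1, because $\psi(z)=z$ on $[0,1]$. Now apply Theorem 3. ∎

We have $\gamma(c)>1$ for every $c<1$, and $\gamma(c)\to\infty$ as $c\to0$. So a protocol with an asymptotically optimal number of cuts needs $(1-o(1))L$ rounds, and one within a constant factor of optimal needs $\Omega(L)$ rounds.
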